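\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{e}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\textbf{Analysis of Relaxed Optimal Thresholding Pursuit with Large Stepsizes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The relaxed optimal $k$-thresholding pursuit ROTP$\omega$ takes a gradient step, compresses the result $\omega$ times by convex quadratic programming, and solves a least-squares problem on $k$ indices. Its known guarantees require a stepsize $\lambda<2$. This paper determines how large the stepsize can be. For fixed $\omega$, a restricted isometry constant of size $\lambda^{-1/2}$ suffices for any $\lambda\ge1$, and this order is optimal. For Gaussian matrices with $m/n\to\alpha$ and small $k/m$, we find the exact threshold for guaranteed recovery. If $\alpha>1/2$, every stepsize $\lambda\ge1$ works. If $\alpha<1/2$, the critical stepsize is $\tau^*m/k$, where $\tau^*$ solves an explicit equation. The second compression strictly increases $\tau^*$, and further compressions leave it unchanged.

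\section{Introduction}

A basic task in compressed sensing is to recover a $k$-sparse vector $x\in\mathbb{R}^n$ from $m<n$ measurements $y=Ax+\nu$, usually through the problem
$$\min_z\{\|y-Az\|^2:\ \|z\|_0\le k\}.$$
Zhao \cite{Z20} proposed to threshold a vector $u$ by keeping the $k$ entries that fit the measurements best. The resulting optimal $k$-thresholding pursuit (OTP) solves a binary quadratic program at every iteration. The convex relaxation of that program,
\begin{equation}\label{comp}
\min_{w\in\mathcal P}\|y-A(u\otimes w)\|^2,\qquad \mathcal P=\Big\{w:\ \sum_{i=1}^n w_i=k,\ 0\le w\le\one\Big\},
\end{equation}
is called a data compression. The algorithm ROTP$\omega$ performs $\omega$ compressions per iteration. Zhao and Luo \cite{ZL} proved its convergence under the restricted isometry property (RIP). Their conditions are $\delta_{3k}\le1/7$ for $\omega=2$ and $\delta_{3k}\le1/9$ for $\omega=3$, compared with $\delta_{3k}\le1/5$ for $\omega=1$ in \cite{Z20}.

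Two features of \cite{ZL} prompt the present work. The first concerns scaling. Multiplying $(A,y)$ by $c$ has the same effect on the algorithm as multiplying the stepsize $\lambda$ by $c^2$. In the $400\times800$ experiments of \cite{ZL}, ROTP3 succeeds with stepsize $1$, while the hard thresholding methods are given stepsize $10^{-3}$. The normalization is not stated there, but $10^{-3}$ is the value reported in \cite{SZZM} for unnormalized matrices. On an unnormalized Gaussian matrix, stepsize $1$ corresponds to $\lambda=m$ after normalization. The existing theory is far from this range: the sub-Gaussian analysis of Xu and Zhang \cite{XZ} assumes $\lambda\le1$, and the results of Sun, Zhou and Zhao \cite{SZZ}, with momentum switched off, cover an interval inside $(0,2)$. The second feature is that the RIP bounds become worse as $\omega$ grows, although simulations favor $\omega=2,3$ over $\omega=1$.

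We therefore ask: \emph{how large can the stepsize of ROTP$\omega$ be, and does the answer depend on $\omega$?}

For the binary method OTP, a stepsize above $2/(1-\delta_{2k})$ makes every least-squares point on $k$ indices a fixed point (Proposition \ref{P-otp}). Our first contribution is to show that the relaxation has no such limit. For any $\lambda\ge1$, ROTP$\omega$ converges if
\begin{equation}\label{ripcond}
\delta_{4k}\le\frac{1}{10\,\omega\sqrt\lambda}\qquad\text{or}\qquad \delta_{4\lceil\lambda k\rceil}\le\frac1{10\,\omega}.
\end{equation}
Both conditions have the optimal dependence on $\lambda$ (Theorems \ref{T-rip} and \ref{T-ex}).

The main contribution is the exact answer for matrices with independent $N(0,1/m)$ entries, when $m/n\to\alpha$ and $k/m$ is below a small constant. Let $\xi,\gamma,\gamma'$ be independent standard normal variables, and define
\begin{equation}\label{Psi}
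\Psi_\sigma(\tau)=\inf_{\mu\ge0}\ \E\Big(\xi+\mu\tau(|\gamma|+\sigma\gamma')-\frac{\mu}{|\gamma|}\Big)_+^2,
\qquad \sigma=\begin{cases}1,&\omega=1,\\0,&\omega\ge2.\end{cases}
\end{equation}
If $\alpha>\Psi_\sigma(\tau)$, then every run with $1\le\lambda\le\tau m/k$ stably recovers every $k$-sparse signal (Theorem \ref{T-yes}). If $\alpha<\Psi_\sigma(\tau)$, then for every $\lambda\ge\tau m/k$ there are runs that never select a correct index (Theorem \ref{T-no}). As in \cite{ZL}, a run may use any solution of (\ref{comp}). Since $\Psi_0<\Psi_1<1/2$, the second compression strictly enlarges the recovery region, and all stepsizes $\lambda\ge1$ work when $\alpha>1/2$. We know of no earlier theorem showing a benefit from repeated compression.

The Gaussian analysis uses Gordon's comparison inequality \cite{G88}, following its use for convex recovery programs in \cite{S09,TOH}. The infimum in (\ref{Psi}) has the form of a statistical dimension \cite{ALMT}. The value $1/2$ is the classical threshold for a random subspace to meet an orthant \cite{W62,DT10}, and the regularizing effect of sign constraints is known from nonnegative least squares \cite{SH13}. In our setting the signs and weights come from the gradient. They depend on $A$ and change at each iteration, so the estimates must hold uniformly over all iterates.

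Section 2 states the algorithm. Section 3 gives the RIP bounds, Section 4 treats Gaussian matrices, and Section 5 compares the results with earlier ones. Section 6 concludes.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\one$ for the vector of ones, $\otimes$ for the entrywise product, and $a_+=\max\{a,0\}$. For an index set $U$ with complement $\overline U$, the vector $v_U$ agrees with $v$ on $U$ and vanishes elsewhere. The matrix $A_U$ consists of the columns $a_i$, $i\in U$. We denote by $\mathcal L_k(v)$ an index set of $k$ largest magnitudes of $v$, and put $\|v\|_{(k)}=\|v_{\mathcal L_k(v)}\|$.

\section{Optimal thresholding algorithms with a stepsize}

A \emph{pursuit point} on a set $T$ with $|T|=k$ is a minimizer of $\|y-Az\|$ subject to $\supp(z)\subseteq T$.

\medskip
\textbf{ROTP$\omega$ Algorithm.} Input $(A,y,k)$, a stepsize $\lambda$ and a point $x^0$. For $p=0,1,\dots$:
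\begin{itemize}
\item[S1.] Set $v^{(0)}=x^p+\lambda A^\top(y-Ax^p)$. For $j=1,\dots,\omega$, let $w^{(j)}$ be a solution of (\ref{comp}) with $u=v^{(j-1)}$, and set $v^{(j)}=v^{(j-1)}\otimes w^{(j)}$.
\item[S2.] Let $x^{p+1}$ be a pursuit point on $\mathcal L_k(v^{(\omega)})$.
\end{itemize}
A \emph{run} is any sequence obtained in this way. We always use $k$ indices in S2, as in Algorithm 1 of \cite{SZZH}. This agrees with the rule in \cite{ZL} whenever $v^{(\omega)}$ has at least $k$ nonzero entries.

Throughout, $y=Ax+\nu$ with $x$ being $k$-sparse; the tail of a compressible signal can be absorbed into $\nu$. We fix a set $S\supseteq\supp(x)$ with $|S|=k$. For an iteration that starts at a pursuit point $z$ on $T$ and ends at $z'$ on $T'$, we write
$$h=x-z,\qquad r=y-Az,\qquad g=A^\top r,\qquad u=z+\lambda g,\qquad d=v^{(1)}-x.$$
The normal equations give $g_T=0$. We also have
\begin{equation}\label{ti}
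d_i=t_ig_i\ \text{ for } i\notin S\cup T,\qquad\text{where } t=\lambda w^{(1)}\ge0,\quad \sum_i t_i=\lambda k.
\end{equation}
The sets $\Lambda=S\setminus T'$ and $R=T'\setminus S$ have the same size, so
\begin{equation}\label{swap}
\|v^{(\omega)}_\Lambda\|\le\|v^{(\omega)}_R\|.
\end{equation}

The restricted isometry constant $\delta_q$ \cite{CT05} is the least $\delta$ such that $\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $q$-sparse $v$. We need the following standard facts.

\begin{Lem}\label{L-basic} \emph{\cite{F11,FR13}} \emph{(i)} If $a,b$ are supported in $U$ and $|U|\le q$, then
$$|\langle a,(I-A^\top A)b\rangle|\le\delta_q\|a\|\|b\|,\qquad \|(A^\top\nu)_U\|\le\sqrt{1+\delta_q}\,\|\nu\|.$$
\emph{(ii)} If $\delta_{2k}<1$ and $z$ is a pursuit point on $T$, then $h=x-z$ satisfies
$$\|h_T\|\le\delta_{2k}\|h\|+\sqrt{1+\delta_k}\,\|\nu\|,\qquad
\|h\|\le\frac{\|x_{\overline T}\|}{\sqrt{1-\delta_{2k}^2}}+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}}\|\nu\|.$$
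\end{Lem}

OTP solves (\ref{comp}) over the binary points of $\mathcal P$, and it cannot use large stepsizes.

\begin{Prop}\label{P-otp}
If $\delta_{2k}<1$ and $\lambda>2/(1-\delta_{2k})$, then every pursuit point is a fixed point of OTP.
\end{Prop}

\emph{Proof.} Let $|U|=k$. Then $u_U-z=\lambda g_U-z_{T\setminus U}$, and the two terms have disjoint supports. Hence
$$\|y-Au_U\|^2\ge\|r\|^2+\big((1-\delta_{2k})\lambda^2-2\lambda\big)\|g_U\|^2+(1-\delta_{2k})\|z_{T\setminus U}\|^2.$$
This exceeds $\|r\|^2=\|y-Au_T\|^2$ unless $u_U=z$. \hfill$\Box$

\section{Theoretical performance under the RIP}

\subsection{RIP bound for an arbitrary stepsize}

Fractional weights can undo a long step, because the unused weight can be left on the old support. The difficulty is that the long step also magnifies the wrong entries of $g$. The next lemma controls them by using the fact that compression preserves their signs.

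\begin{Lem}\label{L-first}
Let $\lambda\ge1$ and $\delta_{2k}\le1/5$. Then
\begin{equation}\label{Ad}
\|Ad\|\le\Delta:=1.1\,\delta_{2k}\|h\|+3.2\,\|\nu\|.
\end{equation}
If also $\delta_{4s}\le1/5$ for an integer $s\ge k$, and $\kappa=\lambda k\delta_{4s}^2/s$, then $\|d\|_{(k)}\le3\Delta+2\kappa\|r\|$.
\end{Lem}

\emph{Proof.} Put $U=S\cup T$ and
$$\widehat w=(1-1/\lambda)\,\one_T+(1/\lambda)\,\one_S\in\mathcal P.$$
The vector $u\otimes\widehat w-x$ equals $z+g-x$ on $S$, equals $(1-1/\lambda)(z+g-x)$ on $T\setminus S$, and vanishes elsewhere. Since $z+g-x=(A^\top A-I)h+A^\top\nu$, Lemma \ref{L-basic} gives
$$\|u\otimes\widehat w-x\|\le\delta_{2k}\|h\|+\sqrt{1.2}\,\|\nu\|.$$
By the optimality of $w^{(1)}$, we have $\|Ad\|\le\|A(u\otimes\widehat w-x)\|+2\|\nu\|$, which yields (\ref{Ad}).

For the second claim we use the usual tail splitting \cite{FR13}. Divide $\overline U$ into blocks $V_1,V_2,\dots$ of size $s$ (the last may be smaller), in decreasing order of $|d_i|$. Put $V=U\cup V_1$ and $D=\|d_V\|$, so that $\|d\|_{(k)}\le D$. By (\ref{ti}) and the Cauchy--Schwarz inequality,
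$$\|d_{\overline U}\|_1^2\le\lambda k\sum_{i\notin U}t_ig_i^2=\lambda k\,\langle r,Ad-Ad_U\rangle\le\lambda k\,\|r\|(\Delta+1.1D).$$
Since $\sum_{j\ge2}\|d_{V_j}\|\le\|d_{\overline U}\|_1/\sqrt s$, we also have
$$0.8D^2\le\langle Ad_V,Ad\rangle-\sum_{j\ge2}\langle Ad_V,Ad_{V_j}\rangle\le D\Big(1.1\Delta+\delta_{4s}\frac{\|d_{\overline U}\|_1}{\sqrt s}\Big).$$
Therefore
$$0.8D\le1.1\Delta+\sqrt{\kappa\|r\|(\Delta+1.1D)}\le1.1\Delta+\kappa\|r\|+\tfrac14(\Delta+1.1D).$$
Thus $0.525D\le1.35\Delta+\kappa\|r\|$, and the claim follows. \hfill$\Box$

\medskip
The rest of the iteration does not involve $\lambda$. We handle it by the telescoping argument of \cite[Lemmas 4.3 and 4.4]{ZL}. Define
$$\mathcal B=\{v^{(1)}\otimes\pi:\ 0\le\pi\le\one\},\qquad
\mathcal B_k=\Big\{v^{(1)}\otimes\pi:\ 0\le\pi\le\one,\ \sum_i\pi_i\le k\Big\}.$$
For $j\ge2$ and $w\in\mathcal P$, the vector $v^{(j-1)}\otimes w$ lies in $\mathcal B_k$. Each $\pi$ in the definition of $\mathcal B_k$ is a convex combination of $k$-sparse binary vectors. Since $v^{(1)}_{\overline S}=d_{\overline S}$, it follows that
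\begin{equation}\label{hull}
v_{\overline S}\in\mathrm{conv}\{a:\ \|a\|_0\le k,\ \|a\|\le\|d\|_{(k)}\}\qquad\text{for all } v\in\mathcal B_k.
\end{equation}

\begin{Lem}\label{L-rest}
If $\delta_{2k}\le1/5$, then $\|z'-x\|\le2.3\,\omega\|d\|_{(k)}+4\|\nu\|$.
\end{Lem}

\emph{Proof.} Write $D=\|d\|_{(k)}$ and $r_j=\|y-Av^{(j)}_S\|$. Then $r_1\le1.1D+\|\nu\|$. For $j\ge2$, use (\ref{hull}) and compare $w^{(j)}$ with $\one_S$ to get
$$r_j\le\|y-Av^{(j)}\|+1.1D\le r_{j-1}+1.1D.$$
Hence $\sqrt{0.8}\,\|x-v^{(\omega)}_S\|\le1.1\,\omega D+2\|\nu\|$. By (\ref{swap}),
$$\|x_\Lambda\|\le\|x-v^{(\omega)}_S\|+\|v^{(\omega)}_R\|\le(1.25\,\omega+1)D+2.3\|\nu\|.$$
Now apply Lemma \ref{L-basic}(ii) to $z'$. \hfill$\Box$

\begin{Thm}\label{T-rip}
Let $\lambda\ge1$, let $s\ge k$ be an integer with $\delta_{4s}\le1/5$, and put $\kappa=\lambda k\delta_{4s}^2/s$. Every run of ROTP$\omega$ satisfies $\|x^1-x\|\le1.03\|x\|+1.4\|\nu\|$ and
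$$\|x^{p+1}-x\|\le8\omega(\delta_{2k}+\kappa)\|x^p-x\|+\omega(27+5\kappa)\|\nu\|,\qquad p\ge1.$$
In particular, either condition in (\ref{ripcond}) gives a contraction factor of at most $0.88$.
\end{Thm}

\emph{Proof.} Each $x^p$ with $p\ge1$ is a pursuit point, so the first bound follows from Lemma \ref{L-basic}(ii). Since $\|r\|\le1.1\|h\|+\|\nu\|$, Lemma \ref{L-first} gives
$$\|d\|_{(k)}\le(3.3\,\delta_{2k}+2.2\,\kappa)\|h\|+(9.6+2\kappa)\|\nu\|.$$
Substitute this into Lemma \ref{L-rest}. For the last statement, take $s=k$ or $s=\lceil\lambda k\rceil$. \hfill$\Box$

\subsection{Optimality of the RIP bound}

\begin{Thm}\label{T-ex}
Let $k\ge2$ and $\lambda\ge6$. There are a $2$-sparse vector $x\ne0$ and a matrix $A$ with $m<n$ and
$$\delta_q\le11\sqrt{q/(\lambda k)}\qquad(1\le q\le\lambda k)$$
such that, for every $\omega$, no run of ROTP$\omega$ with $y=Ax$ and $x^0=0$ ever selects an index of $\supp(x)$.
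\end{Thm}

\emph{Proof.} Let $N=\lfloor\lambda k/2\rfloor$, so that $N\ge3k$ and $N\ge\lambda k/3$. Fix a unit vector $y$. Take $k+1$ blocks of columns, indexed by $B_0,\dots,B_k$, each consisting of $N$ orthonormal vectors with sum $\sqrt N y$. Choose them so that the projections of different blocks onto $y^\perp$ are mutually orthogonal. Put $B=\bigcup_lB_l$. Then $\langle a_i,y\rangle=1/\sqrt N$ for $i\in B$, and columns from different blocks have inner product $1/N$.

Let $f$ be a unit vector orthogonal to all the blocks. Add the columns $a_1=y+f/N$ and $a_2=f$. Finally add $k$ orthonormal \emph{idle} columns, orthogonal to all the others. We have $m=(k+1)N+1<n$, and $x=(1,-1/N,0,\dots,0)^\top$ satisfies $Ax=y$.

For a $q$-sparse unit vector $v$, put $s_l=N^{-1/2}\sum_{i\in B_l}v_i$. Then $\sum_l|s_l|\le\sqrt{q/N}\,\|v_B\|$ and
$$\|Av\|^2-1=2v_1\sum_ls_l+\sum_{l\ne l'}s_ls_{l'}+\frac{2v_1v_2}{N}+\frac{v_1^2}{N^2}.$$
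Hence $\delta_q\le\sqrt{q/N}+3q/N$, which implies the stated bound.

Suppose that $z=0$ (with $T=\emptyset$), or that $z$ is a pursuit point on $T\subseteq B$. It suffices to prove $T'\subseteq B$. For $i\in B_l$,
$$z_i+g_i=\frac1{\sqrt N}-\frac1N\sum_{j\in T\setminus B_l}z_j.$$
Taking $i\in T$ gives $\|z\|_\infty\le3/(2\sqrt N)$, and then $z_i+g_i\ge1/(2\sqrt N)$ for all $i\in B$. Thus $u$ is positive on $B$. It vanishes at index $2$ and at the idle indices.

Some block is disjoint from $T$. Give its indices the weights $1/(\lambda\sqrt Ng_i)\le2/\lambda$, whose sum is at most $k$, and put the remaining weight on the idle indices. The residual is then zero, so every solution of the first compression has $Av^{(1)}=y$. Taking the inner product with $f$ gives $v^{(1)}_1=0$. So $v^{(1)}$ is nonnegative and supported in $B$. Taking inner products with $a_i$ and with $y$ gives $v^{(1)}_i\le1/\sqrt N$ and $\sum_iv^{(1)}_i=\sqrt N$. Hence $v^{(1)}$ has at least $N$ nonzero entries.

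Suppose that $v^{(j-1)}$ has at least $k$ nonzero entries and $v^{(j)}$ has fewer, where $j\ge2$. Then there are indices $i,i'$ with $v^{(j-1)}_i>0=w^{(j)}_i$ and $w^{(j)}_{i'}>0=v^{(j-1)}_{i'}$. Since
$$\langle a_i,y-Av^{(j)}\rangle\ge(1-k/N)/\sqrt N>0,$$
moving a little weight from $i'$ to $i$ reduces the residual, a contradiction. Therefore $v^{(\omega)}$ has at least $k$ nonzero entries, all in $B$, and $T'\subseteq B$. \hfill$\Box$

\medskip
This matrix has $\delta_{4k}\le22/\sqrt\lambda$, and its constant $\delta_q$ is arbitrarily small when $q/(\lambda k)$ is small. So neither the rate $\lambda^{-1/2}$ nor the order $\lambda k$ in (\ref{ripcond}) can be improved.

\section{Guaranteed performance with Gaussian matrices}

In this section $A$ has independent $N(0,1/m)$ entries, $m/n\to\alpha\in(0,1)$, and $\omega$ is fixed. The number $\sigma$ is as in (\ref{Psi}). An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-e^{-cn}$ for some $c>0$ and all large $n$. By \cite[Chapter 9]{FR13}, for each $\delta>0$ there is $\varepsilon>0$ such that w.h.p.
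\begin{equation}\label{gauss}
\|A\|\le K:=2+\alpha^{-1/2},\qquad \delta_{\lfloor\varepsilon n\rfloor}\le\delta.
\end{equation}
For $|U|\le\varepsilon n$, we regard $Q=A_U(A_U^\top A_U)^{-1/2}$ as an isometry on the vectors supported in $U$. It is independent of $A_{\overline U}$. Under (\ref{gauss}) it satisfies $\|Qv-Av\|\le\delta\|v\|$.

\subsection{The threshold function}

Put $V=|\gamma|+\sigma\gamma'$, $W=\tau V-1/|\gamma|$ and $J_\sigma(\mu,\tau)=\E(\xi+\mu W)_+^2$. Thus $\Psi_\sigma(\tau)=\inf_{\mu\ge0}J_\sigma(\mu,\tau)$ and $J_\sigma(0,\tau)=1/2$.

\begin{Lem}\label{L-psi}
\emph{(i)} For $\tau>0$ the infimum is attained at some $\mu>0$. For this $\mu$, the variable $Z=(\xi+\mu W)_+$ satisfies
$$\E(Z/|\gamma|)=\tau\E(ZV)<\infty,\qquad \E(Z\xi)=\E Z^2=\Psi_\sigma(\tau).$$
\emph{(ii)} $\Psi_\sigma$ is a continuous, strictly increasing map of $(0,\infty)$ onto $(0,1/2)$, and $\Psi_0<\Psi_1$.

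\noindent\emph{(iii)} $\tau\log\Psi_\sigma(\tau)\to-1/(1+\sqrt{1+\sigma})$ as $\tau\to0$.
\end{Lem}

\emph{Proof.} (i) The function $J_\sigma$ is finite, continuous and convex in $\mu$, and it is at least $\frac12\mu^2\E W_+^2$. As $\mu\downarrow0$, the quotient $[(\xi+\mu W)_+^2-\xi_+^2]/\mu$ decreases to $2\xi_+W$, whose mean is $-\infty$. So the minimum is less than $1/2$ and is attained at some $\mu>0$. Where $Z>0$ we have $1/|\gamma|\le\tau|V|+|\xi|/\mu$. We may therefore differentiate under the expectation, obtaining $\E(ZW)=0$. Both identities follow.

(iii) Let $\Theta(\tau)=\Prob(W>0)=\Prob(|\gamma|V>1/\tau)$. The variable $|\gamma|V$ has the law of the quadratic form $\gamma^2+\sigma\gamma\gamma'$, whose eigenvalues are $(1\pm\sqrt{1+\sigma})/2$. Hence $\tau\log\Theta(\tau)\to-1/(1+\sqrt{1+\sigma})$. Restricting the expectation to $\{W>0\}$ gives $\Psi_\sigma\ge\Theta/2$.

For the upper bound, take $\mu=\tau^{-2}$ and $0<\varepsilon<1$. If $\xi+\mu W>0$, then either $|\gamma|V>(1-\varepsilon)/\tau$ or $(\xi^2+\gamma^2)/2\ge|\xi\gamma|>\varepsilon/\tau^2$. Also $(\xi+\mu W)_+\le|\xi|+|V|/\tau$. For $\tau\le1$, H\"older's inequality gives
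$$\Psi_\sigma(\tau)\le C_\varepsilon\tau^{-2}\big[\Theta(\tau/(1-\varepsilon))+e^{-\varepsilon/\tau^2}\big]^{1-\varepsilon}.$$
Let $\tau\to0$ and then $\varepsilon\to0$.

(ii) We have $\Psi_\sigma(\tau)=\min_{\beta\ge0}H(\beta,1/\tau)$, where $H(\beta,a)=\E(\xi+\beta V-\beta a/|\gamma|)_+^2$. The function $H$ is continuous on $[0,\infty)^2$ and tends to infinity with $\beta$, uniformly for bounded $a$. So its minimum over $\beta$ is continuous in $a\ge0$. At $a=0$ the minimum is $1/2$, because $H(\beta,0)\ge\E(\xi+\beta\sigma\gamma')_+^2\ge1/2$. For $\beta>0$, $H$ is strictly decreasing in $a$, and by Jensen's inequality it is strictly larger for $\sigma=1$ than for $\sigma=0$. Together with (i) and (iii), this proves (ii). \hfill$\Box$

\medskip
Both sides of the threshold will follow from Gordon's inequality.

\begin{Lem}\label{L-gordon} \emph{\cite{G88,TOH}}
Let $\mathcal X,\mathcal Y$ be nonempty compact subsets of Euclidean spaces, and let $\psi$ be continuous on $\mathcal X\times\mathcal Y$. Let the matrix $B$ and the vectors $\chi,\xi$ have independent standard normal entries. For every real $c$,
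\begin{align*}
&\Prob\Big(\min_{a\in\mathcal X}\max_{b\in\mathcal Y}\,[b^\top Ba+\psi(a,b)]<c\Big)\\
&\qquad\le2\,\Prob\Big(\min_{a\in\mathcal X}\max_{b\in\mathcal Y}\,[\|a\|\chi^\top b+\|b\|\xi^\top a+\psi(a,b)]\le c\Big).
\end{align*}
\end{Lem}

\subsection{Recovery below the critical stepsize}

Since $Ad$ is small by (\ref{Ad}), we have to control approximate null vectors of the form (\ref{ti}). Call a pair $(h,f)$ \emph{admissible} if
$$\|h\|=1,\qquad \|f\|^2\le1+\sigma,\qquad \langle f,h\rangle\le1.$$

\begin{Lem}\label{L-key}
Let $\tau>0$ and $\mu\ge0$ satisfy $J_\sigma(\mu,\tau)<\alpha$. There are $\varepsilon,C>0$ such that the following holds w.h.p. Let $|U|\le\varepsilon n$, let $(h,f)$ be an admissible pair supported in $U$, and let $\|g-A^\top Ah\|\le\varepsilon$. Then every $d\in\mathbb{R}^n$ with $d_i=t_ig_i$ and $t_i\ge0$ for $i\notin U$ satisfies
\begin{equation}\label{key}
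\varepsilon\|d\|\le C\|Ad\|+\mu\Big(\tau\langle f,d\rangle+\frac1m\sum_{i\notin U}t_i\Big).
\end{equation}
\end{Lem}

\emph{Proof.} \emph{Step 1: a scalar estimate.} For $b\ne0$, put $\phi(a,b)=(a\sign b-\mu/|b|)_+$. Let $(X,\gamma)$ be a centered Gaussian pair, independent of $\xi$, with
\begin{equation}\label{cov}
\E\gamma^2=1,\qquad \E X^2\le1+\sigma,\qquad \E(X\gamma)\le1.
\end{equation}
Put $Y=\xi+\mu\tau X$. By symmetry,
$$\E\phi(Y,\gamma)^2=2\,\E\big[(Y-\mu/\gamma)_+^2\,1_{\gamma>0}\big]=4\iint_{0<a<b}\Prob(\gamma>\mu/a,\ Y>b)\,da\,db.$$
Add an independent centered Gaussian variable to $X$ so that $\E X^2=1+\sigma$. By Jensen's inequality, this does not decrease the middle expression. Then raise $\E(X\gamma)$ to $1$ with the variances fixed. By Slepian's inequality, this does not decrease the last expression. The resulting pair has the law of $(\gamma+\sigma\gamma',\gamma)$. Hence $\E\phi(Y,\gamma)^2\le J_\sigma(\mu,\tau)<\alpha$.

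Define $\phi_L(a,b)=\sup_{b'\ne0}(\phi(a,b')-L|b-b'|)_+$. This function is $1$-Lipschitz in $a$, is $L$-Lipschitz in $b$, and is at most $|a|$. For $b\ne0$ it decreases to $\phi$ as $L\to\infty$. The covariance matrices satisfying (\ref{cov}) form a compact set, on which $\E\phi_L(Y,\gamma)^2$ is continuous. The open subsets where this mean is less than $\alpha$ increase with $L$ and cover the set. So there are $L$ and $\theta\in(0,1/6)$ such that (\ref{cov}) implies
\begin{equation}\label{phiL}
\E\phi_L(Y,\gamma)^2\le(1-6\theta)^2\alpha.
\end{equation}

\emph{Step 2: a fixed set $U$.} Condition on $A_U$, and let the columns of $Q_\perp$ be an orthonormal basis of the orthogonal complement of the range of $Q$. Then
$$G=\sqrt m\,A_{\overline U}^\top Q\qquad\text{and}\qquad B=\sqrt m\,Q_\perp^\top A_{\overline U}$$
are independent standard Gaussian matrices. We claim that, with probability at least $1-e^{-cn}$,
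\begin{equation}\label{fixedU}
\|Bq\|-\mu\tau\langle Gf,q\rangle+\mu\sum_{i\notin U}t_i\ge\theta\sqrt m\,\|q\|,\qquad q=t\otimes\zeta,
\end{equation}
for all admissible $(h,f)$ supported in $U$ and all $t,\zeta\in\mathbb{R}^{\overline U}$ with $t\ge0$ and $\|\zeta-Gh\|\le\theta\sqrt m/L$. Here $c>0$ does not depend on $\varepsilon$, provided $\varepsilon$ is small.

The case $q=0$ is clear, so by homogeneity in $t$ we may take $\|q\|=1$. Condition also on $G$. The left side of (\ref{fixedU}) is $\max_{\|b\|=1}b^\top Bq+\psi$, where $(q,\psi)$ ranges over a fixed subset of a Euclidean space. Apply Lemma \ref{L-gordon} to an increasing sequence of finite subsets with dense union. It then suffices to show that, with the required probability,
\begin{equation}\label{AO}
\|\chi\|-\sup\Big[\langle\xi+\mu\tau Gf,q\rangle-\mu\sum_{i\notin U}t_i\Big]\ge2\theta\sqrt m,
\end{equation}
where $\chi\in\mathbb{R}^{m-|U|}$ and $\xi\in\mathbb{R}^{\overline U}$ are standard Gaussian vectors.

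If $\zeta_i\ne0$, then $q_i=|q_i|\sign\zeta_i$ and $t_i=|q_i|/|\zeta_i|$. If $\zeta_i=0$, then $q_i=0$. So, with $\phi_L$ applied entrywise, the bracket in (\ref{AO}) is at most
$$\|\phi_L(\xi+\mu\tau Gf,\zeta)\|\le\Phi(h,f)+\theta\sqrt m,\qquad \Phi(h,f):=\|\phi_L(\xi+\mu\tau Gf,Gh)\|.$$
For a fixed admissible pair, $\Phi$ is a $(1+2\mu\tau+L)$-Lipschitz function of $(\xi,G)$. Its mean is at most $(1-6\theta)\sqrt{\alpha n}$ by (\ref{phiL}). Gaussian concentration gives $\Phi(h,f)\le(1-5\theta)\sqrt m$ with exponentially small failure probability.

With probability at least $1-e^{-n/2}$ we have $\|G\|\le3\sqrt n$, and then $\Phi$ is $3(\mu\tau+L)\sqrt n$-Lipschitz in $(h,f)$. A net of admissible pairs with a small constant mesh has at most $C_0^{\varepsilon n}$ elements. For small $\varepsilon$, a union bound thus gives $\sup\Phi\le(1-4\theta)\sqrt m$. Also $\|\chi\|\ge(1-\theta)\sqrt m$ with exponentially small failure probability. This proves (\ref{AO}) and the claim.

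\emph{Step 3: all sets $U$.} There are at most $(e/\varepsilon)^{\varepsilon n}$ sets $U$. So for small $\varepsilon$, w.h.p. (\ref{fixedU}) holds for all of them, and (\ref{gauss}) holds with $\delta$ as small as we wish. Take $\zeta=\sqrt m\,g_{\overline U}$. Then $\|\zeta-Gh\|\le(\varepsilon+K\delta)\sqrt m\le\theta\sqrt m/L$ and $q=\sqrt m\,d_{\overline U}$. Since $Q_\perp^\top Ad_U=0$, dividing (\ref{fixedU}) by $m$ gives
$$\theta\|d_{\overline U}\|\le\|Ad\|-\mu\tau\langle Qf,Ad_{\overline U}\rangle+\frac\mu m\sum_{i\notin U}t_i.$$
Moreover,
\begin{align*}
-\langle Qf,Ad_{\overline U}\rangle&=\langle Qf,Ad_U-Ad\rangle\le\langle f,d\rangle+2\delta\|d\|+2\|Ad\|,\\
\|d\|&\le\|d_{\overline U}\|+2\|Ad_U\|\le(1+2K)\|d_{\overline U}\|+2\|Ad\|.
\end{align*}
These three inequalities give (\ref{key}) once $\varepsilon+2\mu\tau\delta\le\theta/(1+2K)$. \hfill$\Box$

\medskip
We can now prove the first half of the main result.

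\begin{Thm}\label{T-yes}
\emph{(i)} Suppose that $\alpha>\Psi_\sigma(\tau)$. There are $\varepsilon_0>0$, $\rho<1$ and $C$, depending only on $\alpha,\tau,\omega$, such that the following holds w.h.p. For all $k\le\varepsilon_0m$, all $1\le\lambda\le\tau m/k$, all $k$-sparse $x$ and all $\nu$, every run of ROTP$\omega$ satisfies
$$\|x^{p+1}-x\|\le\rho\|x^p-x\|+C\|\nu\|,\qquad p\ge1.$$
\emph{(ii)} Suppose that $\alpha>1/2$. There are $\varepsilon_0,C>0$, depending only on $\alpha,\omega$, such that the following holds w.h.p. For all $k\le\varepsilon_0m$, all $\lambda\ge1$, all $k$-sparse $x$ and all $\nu$, every run satisfies
$$\|x^{p+1}-x\|\le\tfrac12\|x^p-x\|+C(1+\lambda k/m)\|\nu\|,\qquad p\ge1.$$
\end{Thm}

\emph{Proof.} For (i), choose $\tau'>\tau$ and $\mu>0$ with $J_\sigma(\mu,\tau')<\alpha$, using Lemma \ref{L-psi}. For (ii), take $\tau'=1$ and $\mu=0$. Let $\varepsilon$ be given by Lemma \ref{L-key} for $(\mu,\tau')$. Fix $s$ proportional to $m$ with $\delta_{4s}\le1/5$ w.h.p.

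Let $\eta>0$ be a small constant. Choose $\varepsilon_0$ so that $k\le s$, $3k\le\varepsilon n$, $k/(n-k)\le\eta$ and, w.h.p., $\delta_{2k}\le\eta$. In this proof $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in everything except $\alpha,\tau,\omega$.

Consider an iteration from $z=x^p$, $p\ge1$. If $\|\nu\|\ge\eta\|h\|$, then Theorem \ref{T-rip} with this $s$ gives $\|z'-x\|\le C(1+\lambda k/m)\|\nu\|$, which suffices. Otherwise rescale $(x,z,\nu)$ so that $\|h\|=1$ and $\|\nu\|<\eta$. Then $\|g-A^\top Ah\|\le K\eta\le\varepsilon$, and $\|Ad\|\le5\eta$ by (\ref{Ad}). By (\ref{ti}), Lemma \ref{L-key} applies with $U=S\cup T\cup T'$.

In case (ii) it gives $\|d\|=o(1)$. By Lemma \ref{L-rest}, $\|z'-x\|\le1/2$ for small $\eta$.

In case (i) we have $\sum_it_i\le\tau m$. Applying (\ref{key}) first with $f=0$ and then with a general $f$ gives
\begin{equation}\label{test}
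\|d\|\le C_1,\qquad -\langle f,d\rangle\le\tau/\tau'+o(1)
\end{equation}
whenever $(h,f)$ is admissible and supported in $U$. The constant $C_1$ does not depend on $\eta$. We claim that
\begin{equation}\label{lost}
\|x_\Lambda\|\le\tau/\tau'+o(1).
\end{equation}
Lemma \ref{L-basic}(ii) then gives the same bound for $\|z'-x\|$, and (i) follows by fixing $\eta$ small.

\textbf{\emph{Case 1:}} $\omega=1$. By (\ref{swap}),
$$\|x_\Lambda\|\le\|d_\Lambda\|+\|d_R\|=-\langle f,d\rangle,\qquad f=-\frac{d_\Lambda}{\|d_\Lambda\|}-\frac{d_R}{\|d_R\|},$$
where a term with zero denominator is omitted. We have $\|f\|^2\le2$. The vector $h_R$ is supported in $T$, so Lemma \ref{L-basic}(ii) gives $\langle f,h\rangle\le1+\|h_T\|\le1+3\eta$. Thus $(h,f/(1+3\eta))$ is admissible for $\sigma=1$, and (\ref{test}) gives (\ref{lost}).

\textbf{\emph{Case 2:}} $\omega\ge2$. We show that the second compression removes the term $\|d_R\|$. Let $\bar v$ be the point of the box $\mathcal B$ nearest to $x$. It is supported in $S$, and $|x_i-\bar v_i|\le|d_i|$ for all $i$. In particular, $\|\bar v-x\|\le C_1$.

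For $v\in\mathcal B_k$, write $v-x=(v_S-x)+v_{\overline S}$. By (\ref{hull}) and Lemma \ref{L-basic}(i),
$$\big|\|A(v-x)\|^2-\|v-x\|^2\big|\le\eta(\|v-x\|+C_1)^2.$$
Consequently,
\begin{equation}\label{iso}
\big|\|y-Av\|-\|v-x\|\big|\le\sqrt\eta\,(\|v-x\|+C_1)+\eta\qquad(v\in\mathcal B_k).
\end{equation}

We prove by induction that $\|v^{(j)}-\bar v\|=o(1)$ for $2\le j\le\omega$. At step $j$ there is $w\in\mathcal P$ with $\|v^{(j-1)}\otimes w-\bar v\|=o(1)$. For $j=2$, choose $w_S$ so that $v^{(1)}\otimes w_S=\bar v$, and spread the remaining weight evenly over $\overline S$. The error is at most $C_1k/(n-k)$. For $j>2$, take $w=\one_S$ and use the induction hypothesis. The optimality of $w^{(j)}$ and (\ref{iso}) now give $\|v^{(j)}-x\|\le\|\bar v-x\|+o(1)$. Since $\bar v$ is the projection of $x$ onto a convex set containing $v^{(j)}$,
$$\|v^{(j)}-\bar v\|^2\le\|v^{(j)}-x\|^2-\|\bar v-x\|^2=o(1).$$
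This completes the induction.

As $\bar v_R=0$, inequality (\ref{swap}) yields $\|\bar v_\Lambda\|=o(1)$. Hence $\|x_\Lambda\|\le\|d_\Lambda\|+o(1)$. If $d_\Lambda\ne0$, the pair $(h,-d_\Lambda/\|d_\Lambda\|)$ is admissible for $\sigma=0$. So (\ref{test}) gives (\ref{lost}). \hfill$\Box$

\subsection{Failure above the critical stepsize}

Above the threshold, the wrong entries of the gradient can complete an exact fit of the measurements. We use the following elementary fact, which is proved by comparing support functions.

\medskip
\noindent(F) \emph{If every point of a closed ball of radius $\theta$ is within distance $\theta'<\theta$ of a compact convex set, then that set contains the concentric ball of radius $\theta-\theta'$.}

\begin{Lem}\label{L-cover}
Suppose that $\alpha<\Psi_\sigma(\tau)$. There are $\varepsilon,\theta,M>0$ and $b\in[0,1)$, with $b=0$ if $\sigma=0$, such that the following holds w.h.p. For every $|U|\le\varepsilon n$ and every orthonormal pair $h,f$ supported in $U$, the set
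$$\{A(t\otimes A^\top Ah):\ t\in\mathcal T_U\},\qquad \mathcal T_U=\Big\{t:\ 0\le t\le M\one,\ t_U=0,\ \sum_it_i\le\tau m\Big\},$$
contains the ball of radius $\theta$ centered at $A((1-b)h+bf)$.
\end{Lem}

\emph{Proof.} \emph{Step 1: four weight functions.} Choose $\tau'<\tau$ with $\alpha<\Psi_\sigma(\tau')$, and let $Z$ be as in Lemma \ref{L-psi}(i) for $\tau'$. Let $F=F(\xi,|\gamma|,\gamma')$ be the multiple of $Z/|\gamma|$ with mean $\alpha\tau'$. By that lemma,
\begin{equation}\label{strict}
\E F<\alpha\tau,\qquad \E(F|\gamma|\xi)>\sqrt{\alpha\,\E(F^2\gamma^2)}.
\end{equation}
Define $\Pi(F)=\alpha^{-1}\big(\E(F\gamma^2),\,\E(F|\gamma|\gamma')\big)\in\mathbb{R}^2$. The same lemma gives $\Pi_1+\sigma\Pi_2=1$. We have $\Pi_1>0$. Also $\Pi_2\ge0$, because $F$ is nondecreasing in $\gamma'$, and $\Pi_2=0$ if $\sigma=0$. Thus $\Pi(F)=(1-b,b)$ with $b$ as in the statement.

The vectors $\Pi(F1_{\gamma'>0})$ and $\Pi(F1_{\gamma'<0})$ lie in the open first and fourth quadrants, so they are linearly independent. Multiply these two parts of $F$ by $1\pm a$, with independent signs and a small $a>0$, and truncate at a large level $M$. We obtain four functions $0\le F_j\le M$ that satisfy (\ref{strict}), with $(1-b,b)$ in the interior of the convex hull of the points $\Pi(F_j)$.

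\emph{Step 2: a fixed triple $(U,h,f)$.} Condition on $A_U$, and consider
$$\mathcal C=\Big\{\sum_{i\notin U}t_ia_ia_i^\top Qh:\ t\in\mathcal T_U\Big\}-Q((1-b)h+bf).$$
Changing the sign of a column $a_i$, $i\notin U$, does not change $\mathcal C$. So we may write
$$\sqrt m\,a_i=|\gamma_i|\,Qh+\gamma_i'\,Qf+B_i\qquad(i\notin U).$$
Here $\gamma_i,\gamma_i'$ are standard normal, the $B_i$ are the columns of a standard Gaussian matrix $B$ on $\{Qh,Qf\}^\perp$, and all these are independent. Put
$$\zeta_i=t_i|\gamma_i|,\qquad \widehat\Pi(t)=\frac1m\sum_{i\notin U}t_i\big(\gamma_i^2,|\gamma_i|\gamma_i'\big)-(1-b,b).$$
At the unit vector $\beta_1Qh+\beta_2Qf+q$, where $q\perp Qh,Qf$, the support function of $\mathcal C$ equals
\begin{equation}\label{suppf}
\max_{t\in\mathcal T_U}\big[m^{-1}q^\top B\zeta+\langle\beta,\widehat\Pi(t)\rangle\big].
\end{equation}

Fix $\beta$ and $\varrho\ge0$ with $\|\beta\|^2+\varrho^2=1$. Conditionally on the $\gamma_i,\gamma_i'$, apply Lemma \ref{L-gordon}, in the variables $q$ and $\zeta$, to the minimum of (\ref{suppf}) over $\|q\|=\varrho$. The comparison problem has value at least
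\begin{equation}\label{AO2}
\max_{t\in\mathcal T_U}\Big[\frac\varrho m\big(\xi^\top\zeta-\|\chi\|\|\zeta\|\big)+\langle\beta,\widehat\Pi(t)\rangle\Big],
\end{equation}
where $\xi\in\mathbb{R}^{\overline U}$ and $\chi\in\mathbb{R}^{m-2}$ are standard Gaussian vectors.

Test (\ref{AO2}) with $t_i=F_j(\xi_i,|\gamma_i|,\gamma_i')$ for $j=1,\dots,4$. All sums involved have independent, identically distributed subexponential terms. By Bernstein's inequality and Step 1, there are $c,\theta>0$, independent of small $\varepsilon$, such that the following hold with probability at least $1-e^{-cn}$:
\begin{itemize}
\item all four vectors lie in $\mathcal T_U$;
\item all four satisfy $\xi^\top\zeta-\|\chi\|\|\zeta\|\ge4\theta m$;
\item one of them satisfies $\langle\beta,\widehat\Pi(t)\rangle\ge4\theta\|\beta\|$.
\end{itemize}
Then (\ref{AO2}) is at least $4\theta$. So, with probability at least $1-2e^{-cn}$, (\ref{suppf}) is at least $3\theta$ whenever $\|q\|=\varrho$.

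Apply this to each point of a fixed finite net of pairs $(\beta,\varrho)$. When $\|A\|\le K$, the support function is $(MK^2+1)$-Lipschitz. If the net is fine enough, the support function is thus at least $2\theta$ on the whole unit sphere. That is, $\mathcal C$ contains the ball of radius $2\theta$ about the origin.

\emph{Step 3: all triples.} For each $U$, take a net of orthonormal pairs with constant mesh $\delta$. There are at most $(C_\delta/\varepsilon)^{\varepsilon n}$ triples in total. For small $\varepsilon$, w.h.p. Step 2 applies to all of them and (\ref{gauss}) holds. Any orthonormal pair $(h,f)$ then has a net pair $(h_0,f_0)$ with $\|Ah-Qh_0\|\le2\delta$ and $\|Af-Qf_0\|\le2\delta$. Replacing $Qh_0,Qf_0$ by $Ah,Af$ moves each point of $\mathcal C$ by at most $2\delta(MK^2+1)$. Choose $\delta$ so that this is at most $\theta$, and apply (F). \hfill$\Box$

\begin{Thm}\label{T-no}
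Suppose that $\alpha<\Psi_\sigma(\tau)$. There is $\varepsilon_0>0$ such that the following holds w.h.p. for all $k\le\varepsilon_0m$ and all $\lambda\ge\tau m/k$. Let $y=Ax$, where $x$ is any nonzero $k$-sparse vector if $\omega\ge2$, and any vector with $k$ nonzero entries of equal magnitude if $\omega=1$. From every pursuit point on a set disjoint from $\supp(x)$, there is a run of ROTP$\omega$ that never selects an index of $\supp(x)$.

If in addition $x$ is chosen independently of $A$, $k=o(m)$ and $\lambda=o((m/k)^{3/2})$, then with probability tending to one there is such a run from $x^0=0$.
\end{Thm}

\emph{Proof.} Apply Lemma \ref{L-cover} with some $\tau'<\tau$ for which $\alpha<\Psi_\sigma(\tau')$. Assume $\|x\|=1$ and put $S_0=\supp(x)$. In this proof $o(1)$ denotes a quantity that tends to zero with $\varepsilon_0$.

Let $z$ be a pursuit point on a set $T$ disjoint from $S_0$. Then
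$$(1-\delta_{2k})\|z\|^2\le\|Az\|^2=\langle Az,Ax\rangle\le\delta_{2k}\|z\|,$$
and $u_T=z$. We use only the following consequences:
\begin{equation}\label{state}
|T|=k,\qquad T\cap S_0=\emptyset,\qquad \supp(z)\subseteq T,\qquad \|z\|+\|u_T\|=o(1).
\end{equation}
They imply $\|g-A^\top Ax\|=o(1)$ and $\|(g-x)_{S_0}\|=o(1)$. By induction it suffices to construct one iteration with $T'\cap S_0=\emptyset$.

Let $R_0$ index the $k$ largest magnitudes of $g$ outside $S_0\cup T$, and put $U=S_0\cup T\cup R_0$. The set in Lemma \ref{L-cover} with $h=x$ contains a point of norm at least $\theta$. Hence $KM\|(A^\top Ax)_{\overline U}\|\ge\theta$, and so
\begin{equation}\label{glow}
|g_i|\ge\frac{\theta}{2KM\sqrt n}\qquad(i\in R_0).
\end{equation}
Let $S_1=\{i\in S_0:\ g_i/x_i\ge1/2\}$. Then $\|x_{S_0\setminus S_1}\|\le2\|(g-x)_{S_0}\|=o(1)$. Define
$$f=-\sign(g_{R_0})/\sqrt k,\qquad v^*=b\,x_{S_1}-(b+\theta/4)f.$$
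The point $y-Av^*$ is within $\theta/2$ of $A((1-b)x+bf)$. By Lemma \ref{L-cover}, the set
\begin{equation}\label{ball}
\{Av^*+A(t\otimes A^\top Ax):\ t\in\mathcal T_U\}
\end{equation}
contains the ball of radius $\theta/2$ about $y$.

For $t\in\mathcal T_U$, define weights outside $T$ by
$$w_i=\frac{v_i^*}{\lambda g_i}\ \text{ on } S_1\cup R_0,\qquad w_i=0\ \text{ on } S_0\setminus S_1,\qquad w_i=\frac{t_i}{\lambda}\ \text{ on }\overline U.$$
They are nonnegative. By (\ref{glow}) and $\lambda\ge\tau m/k$, each is $O(\sqrt{k/m})=o(1)$. Their sum is at most $(\tau'/\tau+o(1))k<k$. Spreading the remaining weight evenly over $T$ gives a vector $w(t)\in\mathcal P$ that is affine in $t$.

By (\ref{state}), $A(u\otimes w(t))$ differs from the corresponding point of (\ref{ball}) by $o(1)$, uniformly in $t$. By (F), there is $t$ with $A(u\otimes w(t))=y$. This $w(t)$ has zero residual, so we may take it as $w^{(1)}$. Then $v^{(1)}=v^*$ on $S_0\cup R_0$.

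If $\omega=1$, the $k$ entries of $v^{(1)}$ on $R_0$ have magnitude $(b+\theta/4)/\sqrt k$, while those on $S_0$ have magnitude at most $b/\sqrt k$. So $T'\cap S_0=\emptyset$. If $\omega\ge2$, then $b=0$. Hence $v^{(\omega)}$ vanishes on $S_0$, and $T'$ can be chosen disjoint from $S_0$.

For the last statement, take $z=0$ and let $T$ index the $k$ smallest magnitudes of $g=A^\top y$ outside $S_0$. Given $A_{S_0}$, the entries of $g$ outside $S_0$ are independent $N(0,\|y\|^2/m)$ variables. The $k$th smallest of $N$ independent uniform variables on $[0,1]$ has mean $k/(N+1)$. By Markov's inequality, $\max_{i\in T}|g_i|$ is therefore $O(k/(n\sqrt m))$ in probability. Thus $\|u_T\|$ is $O(\lambda(k/m)^{3/2})$ in probability, and it tends to zero. So (\ref{state}) holds and the same construction applies. \hfill$\Box$

\medskip
For $\alpha<1/2$, put $\tau_1^*=\Psi_1^{-1}(\alpha)$, and put $\tau_\omega^*=\Psi_0^{-1}(\alpha)$ for $\omega\ge2$. Theorems \ref{T-yes} and \ref{T-no} identify $\tau_\omega^*m/k$ as the critical stepsize. With Lemma \ref{L-psi}, they give the following corollary.

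\begin{Cor}\label{C}
\emph{(i)} For every $\alpha<1/2$ we have $\tau_1^*<\tau_2^*=\tau_3^*=\cdots$. These numbers tend to infinity as $\alpha\uparrow1/2$. As $\alpha\to0$,
$$\tau_1^*\sim\frac{1}{(1+\sqrt2)\log(1/\alpha)},\qquad \tau_2^*\sim\frac1{2\log(1/\alpha)}.$$
\emph{(ii)} Run ROTP$\omega$ with stepsize $1$ and exact measurements on a matrix with independent $N(0,1)$ entries. For $\alpha\ne1/2$ there is $\varepsilon_0>0$ such that the following hold w.h.p. for $k\le\varepsilon_0m$. If $\alpha>1/2$, every run recovers every $k$-sparse signal. If $\alpha<1/2$, this is true for $k<\tau_\omega^*$ and false for $k>\tau_\omega^*$.
\end{Cor}

Part (ii) is the case $\lambda=m$, in which $\lambda k/m=k$. So without normalization, the guaranteed sparsity level jumps from a constant to a fixed fraction of $m$ as $m/n$ passes $1/2$.

\section{Discussion}

\subsection{Comparison with previous results}

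The table lists the stepsizes for which recovery is guaranteed, with $A$ normalized so that its columns have length about one.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Result & Matrix & Stepsize\\
\hline
\cite{Z20,ZL} & RIP of order $3k$ & $\lambda=1$\\
\cite{XZ}, $\omega=1$ & sub-Gaussian & an interval in $(0,1]$\\
\cite{SZZ}, no momentum & RIP of order $3k$ & an interval in $(0,2)$\\
\hline
Theorem \ref{T-rip} & RIP of order $4k$ & $1\le\lambda\le(10\,\omega\,\delta_{4k})^{-2}$\\
Theorem \ref{T-yes}(i) & Gaussian, $\alpha<1/2$ & $1\le\lambda\le\tau m/k$, any $\tau<\tau^*_\omega$\\
Theorem \ref{T-yes}(ii) & Gaussian, $\alpha>1/2$ & every $\lambda\ge1$\\
\hline
\end{tabular}
\end{center}

We have not optimized the constants in Theorem \ref{T-rip} or their dependence on $\omega$. At $\lambda=1$, the conditions of \cite{Z20,ZL} are less restrictive than (\ref{ripcond}).

\subsection{Scope of the results}

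The Gaussian threshold is sharp for guarantees that cover every solution of the compression problems. Theorem \ref{T-no} selects particular solutions, so a given solver may still succeed above the threshold. The example in Theorem \ref{T-ex} fails for every choice of solutions.

The constant $\varepsilon_0$ is not explicit, and it depends on the distance from the threshold. At $\alpha=1/2$, Theorem \ref{T-yes}(i) covers stepsizes up to any fixed multiple of $m/k$, but the case $\lambda k/m\to\infty$ is not decided. The experiments in \cite{ZL} have exactly this aspect ratio and include large values of $k/m$, so our theorems do not predict their success curves.

\section{Conclusions}

Relaxing the binary thresholding problem removes the restriction to small stepsizes. Under the RIP, the admissible stepsize of ROTP$\omega$ has order $\delta_{4k}^{-2}$ for fixed $\omega$. For Gaussian matrices and small $k/m$, the boundary of guaranteed recovery is $m/n=\Psi_\sigma(\lambda k/m)$. The second compression moves this boundary by removing large spurious entries before the support is selected, and later compressions do not move it. It remains open to find the boundary when $k/m$ is not small, and to decide whether the same function $\Psi_\sigma$ governs Bernoulli matrices.

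\end{document}
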